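# A Sharp Overfitting Threshold for Supervised Kernel PCA with Independent Noise Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many uninformative base kernels it takes for supervised kernel PCA to overfit. The $p$ base kernels are copies of an arbitrary bounded kernel, applied to $p$ independent noise features of $m$ points. The learner chooses a nonnegative combination and embeds these points by centered KPCA in a fixed dimension $r$. We prove that there is a sharp threshold at $p=\alpha^*rm$. Above it, with high probability, the top eigenspace can be brought within a vanishing angle of a target embedding prescribed in advance, provided the target is centered and has no large rows. Below it, no weights come within a fixed angle of the target. The constant $\alpha^*$ is given by an explicit concave program involving only $r$ and the eigenvalues of the kernel. It lies between 2 and an absolute constant, and it tends to 6 as $r$ or the effective rank of the kernel grows. For $r=1$, it is also the point at which the Rademacher complexity of the spectrally regularized hypothesis set reaches its largest possible value.

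## 1 Introduction

In this paper we study a learner that chooses the kernel of Kernel Principal Component Analysis (KPCA) with the help of labels. Many manifold learning methods are instances of KPCA [9]. Mohri, Rostamizadeh and Storcheus [14], [15] therefore proposed to learn a nonnegative combination of base kernels together with a classifier on the leading $r$ components, regularizing the sum of the top $r$ eigenvalues. Their central question is how many base kernels such a learner can afford. Their bounds are logarithmic in that number, which suggests that useless kernels cost almost nothing.

Those bounds treat the sample covariance operator of the combined kernel as a direct sum of the base operators, so that each leading eigenfunction belongs to one base kernel. However, even when the reproducing spaces are disjoint, the sample cross-covariances do not vanish. We study KPCA of the combined kernel itself and find the exact point at which these cross-covariances let the learner manufacture a prescribed embedding out of noise.

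Our base kernels apply one bounded kernel to independent features that carry no information, and KPCA is run on the $m$ training points. For fixed $r$, and centered targets without large rows, the transition occurs at $\alpha^*rm$ kernels. The kernel and the noise distribution affect $\alpha^*$ only through the covariance eigenvalues. Kernels of large effective rank, such as narrow Gaussian kernels on a uniform feature, have $\alpha^*$ close to 6. The result plays the role for supervised KPCA that Cover's capacity theorem [7] plays for linear classifiers.

Generalization bounds for learning kernels without projection [6], [19] do not locate such a transition. Closer to our question is the problem of which subspaces can be the null space of a semidefinite matrix from a linear family. It arises in factor analysis and ellipsoid fitting [18], where a sharp transition with quadratically many constraints is studied in [13]. It also arises, with signed weights and rank-one matrices, in phase retrieval [1]. The approach of [1] replaces structured matrices by Gaussian ones, to which conic geometry applies [2]. Here that replacement would discard the spectrum of the kernel, and we show that the threshold depends on the spectrum. Weighted covariance matrices are well understood when the weights depend on a few fixed projections of the data [11], [12]. Our weights depend on the whole sample.

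The proof uses Gaussian conditioning for iterative algorithms [3], [4], followed by a Gaussian comparison as in [5], [8]. It passes to general kernels by the Lindeberg method [10], [16], treating large coordinates separately as in [17]. The main new ingredient is Lemma 9, an inequality valid for every spectrum, which shows that the optimal weights create no unwanted outlying eigenvalue.

## 2 Preliminaries

Let $K$ be a bounded measurable PDS kernel on a space $\mathcal Z$, with a separable reproducing space, and let $\nu$ be a distribution on $\mathcal Z$. Subtracting the mean from the feature map gives the centered kernel $\sum_j\lambda_j\psi_j(z)\psi_j(z')$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of the covariance operator, and they are summable. The $\psi_j$ are bounded, have mean zero and are orthonormal in $L^2(\nu)$. We assume that the centered kernel is nonzero and scale it so that $\lambda_1=1$.

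**Definition 1.** ***Noise kernels.*** *The sample $S$ consists of points $x_i=(z_{1i},\dots,z_{pi})$, $i\le m$, where all $z_{ki}$ are independent with law $\nu$. The base kernel $K_k$ applies $K$ to coordinate $k$.*

After centering, these kernels have disjoint reproducing spaces and zero population cross-covariances. Let $\mathbf K_k$ be the matrix of the $k$-th centered kernel on $S$. For $\boldsymbol\mu\in\mathbb R_+^p$ put
$$M_{\boldsymbol\mu}=\frac1m\sum_k\mu_k\mathbf K_k,\qquad \bar M_{\boldsymbol\mu}=JM_{\boldsymbol\mu}J,\qquad J=I_m-\frac1m\mathbf 1\mathbf 1^\top .$$
Centered KPCA diagonalizes $\bar M_{\boldsymbol\mu}$, which is unchanged if the uncentered kernels are used. Its eigenvalues are denoted $\ell_1\ge\ell_2\ge\cdots$.

Throughout, $K,\nu,r$ are fixed, $m\to\infty$ and $p/(rm)\to\alpha\in(0,\infty)$. We write w.h.p. for probability tending to one, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. Positive constants $c,C$ do not depend on $m$. For standard concentration and perturbation inequalities we refer to [20].

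Keeping the first $d$ terms of the kernel gives $M^{(d)}_{\boldsymbol\mu}=X^\top DX/m$. The matrix $X\in\mathbb R^{pd\times m}$ stacks the blocks $X_k=(\psi_j(z_{ki}))_{j\le d,\,i\le m}$, and $D=\operatorname{diag}(\mu_k\lambda_j)$.

**Lemma 2.** ***Norm bounds.*** *There are $C$ and $\tau_d\to0$ such that for each $d$, w.h.p., all $\boldsymbol\mu\in[0,1]^p$ satisfy $\|M_{\boldsymbol\mu}\|\le C$ and $\|M_{\boldsymbol\mu}-M^{(d)}_{\boldsymbol\mu}\|\le\tau_d$.*

*Proof.* Both matrices are positive semidefinite and increasing in $\boldsymbol\mu$, so take $\boldsymbol\mu=\mathbf 1$. Let $\Phi$ be the centered feature map or its tail beyond $d$, and let $\varsigma$ be the subgaussian norm of $\|\Phi(z)\|$. For the tail, $\varsigma\to0$ by dominated convergence. For a unit vector $u$, symmetrization with random signs $\sigma_i$ and expansion of the power give
$$E\Big\|\sum_iu_i\Phi(z_i)\Big\|^{2l}\le4^lE\Big(\sum_i\sigma_iu_i\|\Phi(z_i)\|\Big)^{2l}.$$
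So each kernel's quadratic form at $u$ has subexponential norm $O(\varsigma^2)$. A Chernoff bound for the sum over $k$ and a $1/4$-net bound the matrix norm by $O(\varsigma^2(p+m)/m)$. ∎

For fixed $d$, the same net argument gives $\|X\|=O(\sqrt m)$ w.h.p., also when some columns of $X$ are replaced by standard Gaussian ones.

## 3 Learning scenario

Let $\Phi_{\boldsymbol\mu}$ be the empirically centered feature map of $\sum_k\mu_kK_k$. Let $P^r_{\boldsymbol\mu}$ project onto the top $r$ eigenfunctions of its covariance operator on $S$. With the spectral regularization of [14], the hypothesis set is
$$H_\Lambda=\big\{x\mapsto\langle w,P^r_{\boldsymbol\mu}\Phi_{\boldsymbol\mu}(x)\rangle:\ \|w\|\le1,\ \boldsymbol\mu\ge0,\ \ell_1+\dots+\ell_r\le\Lambda\big\}.$$
Unlike [14], we do not restrict the support of $\boldsymbol\mu$. Since weights can be rescaled, the constraint does not limit which eigenspaces occur.

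**Definition 3.** ***Target and distortion.*** *A target is a deterministic $V\in\mathbb R^{m\times r}$ with $V^\top V=I_r$, $V^\top\mathbf 1=0$, and all rows of norm at most $m^{-2/5}$. Its distortion is*
$$\Delta(V)=\inf\|(I_m-VV^\top)\hat V\|,$$
*where the infimum is over nonzero $\boldsymbol\mu\ge0$ and all orthonormal systems $\hat V$ of top $r$ eigenvectors of $\bar M_{\boldsymbol\mu}$.*

The distortion is the sine of the largest principal angle between the target and the best available embedding. A typical row of $V$ has norm of order $m^{-1/2}$, so the row condition is mild. It holds for balanced labels, and for centered class indicators when each class contains a fixed fraction of the sample.

To define the threshold, let $e=(j,l)$ range over pairs with $l\le r$, and put $\lambda_e=\lambda_j$. Let $h$ and the $A_e$ be independent standard normal variables, and set
$$\xi=\sum_e\lambda_e(A_e^2-1),\qquad\omega=\Big(\sum_e\lambda_e^2A_e^2\Big)^{1/2},\qquad g(\mu)=\sum_e\frac{\lambda_e^2\mu^2}{1-\lambda_e\mu}.$$

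**Definition 4.** ***Threshold.*** *Let*
$$\mathcal V(\alpha)=\sup\Big\{E[\mu\xi-g(\mu)]:\ \|\mu\omega\|_2\le\sqrt\alpha\,E[\mu\omega h]\Big\},\tag{1}$$
*where $\mu$ ranges over measurable functions of $(A,h)$ with values in $[0,1/\lambda_1)$. Put $\alpha^*=\inf\{\alpha:\alpha\mathcal V(\alpha)>1\}$. Write $\mathcal V_d$ for the same quantity with sums restricted to $j\le d$.*

**Lemma 5.** ***Properties of the threshold.***

1. *$2<\alpha^*\le C_0$ for an absolute constant $C_0$.*
2. *$\alpha^*\to6$ as $r\sum_j\lambda_j^2/\lambda_1^2\to\infty$.*
3. *If $r=1$ and the centered kernel has rank one, then $\alpha^*>6.6$.*
4. *$\mathcal V_d(\alpha)\to\mathcal V(\alpha)$ for $\alpha>2$. Moreover, $\alpha\mathcal V(\alpha)>1$ for $\alpha>\alpha^*$, and $0<\alpha\mathcal V(\alpha)<1$ for $\alpha<\alpha^*$ sufficiently close to $\alpha^*$.*

*Proof.* Problem (1) is invariant under scaling $\lambda$. For parts 1 and 2, scale it so that $\sum_e\lambda_e^2=1$. Then $g(\mu)\ge\mu^2$, $E\xi^2=2$ and $E\xi^4\le60$.

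For part 1, $\mathcal V\le E\xi_+^2/4<1/2$, so $\alpha^*>2$. The moment bounds give $E\xi_+\ge c$ and $P(\xi>0)\ge c$. Since $Ee^{-t\omega^2}\le(1+2t)^{-1/2}$, also $E[\omega1_{\xi>0}]\ge c$. These constants are absolute. Hence $\mu=\epsilon1_{\xi>0,\,h>0}$ is feasible for $\alpha\ge C$. Its objective is at least $c\epsilon/2-2\epsilon^2$ for $\epsilon\le1/2$, which gives the upper bound.

For part 2, $\xi$ tends to $N(0,2)$ in law with bounded moments, $\omega\to1$, and $g(\mu)\to\mu^2$ locally uniformly. In the limit, $\mu=(\xi+h)_+/3$ has $E\mu^2=E\mu h=1/6$ and objective $1/6$. Its truncations at large constants show that $\limsup\alpha^*\le6$.

Conversely, let $\alpha<6$. Put $x=(\xi+\omega h)_+$ and $x'=\frac13x1_{\omega\ge1/2}$. A feasible $\mu$ has objective at most
$$E[\mu x-\mu^2]-\frac{\|\mu\omega\|_2}{\sqrt\alpha}\le\frac14E(x-x')^2+\|\mu\omega\|_2\Big(\|x'/\omega\|_2-\frac1{\sqrt\alpha}\Big).$$
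The first term tends to $1/6$, and $\|x'/\omega\|_2\to1/\sqrt6$. So eventually $\alpha\mathcal V(\alpha)<1$.

For part 3, dropping the constraint gives $\mathcal V\le E(|A|-1)_+^2<0.151$.

For part 4, return to $\lambda_1=1$. If $\alpha>2$ and $\epsilon$ is small, $\mu_0=\min(\epsilon h_+/\omega,1/2)$ is strictly feasible, because $\mu_0\omega/\epsilon\to h_+$ in $L^2$. As $d\to\infty$, or as $\alpha'\to\alpha$, the objective and both sides of the constraint converge uniformly in $\mu$. A feasible point of one problem becomes feasible for the other after mixing with a vanishing proportion of $\mu_0$. Concavity then gives $\mathcal V_d\to\mathcal V$ and continuity of $\mathcal V$ on $(2,\infty)$. The rest follows because $\mathcal V$ is nonnegative and nondecreasing. ∎

## 4 Overfitting Threshold

**Theorem 6.** ***Sharp threshold.*** *Consider the noise kernels of Definition 1, with $r$ fixed and $p/(rm)\to\alpha$, and any sequence of targets $V$.*

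*(a) If $\alpha>\alpha^*$, then $\Delta(V)\to0$ in probability. The weights can be chosen so that also $\ell_r-\ell_{r+1}\ge c\,\ell_1$ w.h.p.*

*(b) If $\alpha<\alpha^*$, then $\Delta(V)\ge c$ w.h.p.*

*The constant $c>0$ depends only on $K,\nu,r,\alpha$.*

Thus a large eigengap does not certify that a learned embedding reflects structure in the data. For any fixed accuracy, the weights in (a) are obtained from a convex program, given in (9).

**Corollary 7.** ***Rademacher complexity.*** *In the same setting with $r=1$, the empirical Rademacher complexity $\hat{\mathfrak R}_S(H_\Lambda)$ is at most $\sqrt\Lambda$. If $\alpha>\alpha^*$, then $\hat{\mathfrak R}_S(H_\Lambda)/\sqrt\Lambda\to1$ in probability. If $\alpha<\alpha^*$, this ratio is at most $1-c$ w.h.p.*

*Proof.* On $S$, the hypotheses take the values $s\sqrt{m\ell_1}\,\hat v$, where $|s|\le1$ and $\hat v$ is a unit top eigenvector. For a random sign vector $\boldsymbol\sigma$, the vector $V=J\boldsymbol\sigma/\|J\boldsymbol\sigma\|$ is w.h.p. a target, and
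$$\hat{\mathfrak R}_S(H_\Lambda)=\sqrt\Lambda\,E_{\boldsymbol\sigma}\Big[\frac{\|J\boldsymbol\sigma\|}{\sqrt m}\sqrt{1-\Delta(V)^2}\Big].$$
Apply Theorem 6 conditionally on $\boldsymbol\sigma$. ∎

In particular, no bound of order $\sqrt{\Lambda\log(pm)/m}$ holds for $H_\Lambda$. This is consistent with the bound of [6] under $\|\boldsymbol\mu\|_1\le1$. Inequality (10) below shows that weights with small distortion, once scaled to have sum one, give $\ell_1=O(1/m)$. The corresponding margins are therefore of order at most $m^{-1/2}$.

We now prove Theorem 6. Fix $\alpha>2$ with $\mathcal V(\alpha)>0$, and a large $d$. In Sections 4.1–4.3 all kernels are truncated at $d$, and we write $\mathcal V$ for $\mathcal V_d(\alpha)$.

### 4.1 The scalar problem

Let $A,H$ be independent standard Gaussian $d\times r$ matrices. We may take $h=\sum_e\lambda_eA_eH_e/\omega$.

**Lemma 8.** ***Optimal weights.*** *There are $\beta,\gamma>0$, with $\beta$ bounded uniformly in large $d$, with the following property. Define*
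$$\mu(A,H)=\operatorname*{argmax}_{0\le\mu<1}\Big\{\mu(\xi+\beta\omega h)-g(\mu)-\frac\gamma2\mu^2\omega^2\Big\},\tag{2}$$
$$\mu_e=\lambda_e\mu,\quad R_e=\frac1{1-\mu_e},\quad f_e=R_e-1,\quad U_e=\mu_eA_e,\quad w=\frac\gamma\beta U .$$
*Then*
$$\alpha E\|w\|_F^2=\alpha E\langle w,H\rangle=1,\tag{3}$$
$$\mathcal S:=\sum_e\lambda_eA_e(A_e+\beta H_e-\gamma U_e)\le\sum_e\lambda_eR_e^2,\tag{4}$$
$$\mathcal V=E\sum_e(\mu_eA_e^2-f_e)=E\sum_ef_e^2 .\tag{5}$$

*Proof.* Set $g(1)=\infty$. Problem (1) maximizes an upper semicontinuous concave function on a bounded closed convex subset of $L^2$. It has a maximizer $\mu$, which is nonzero since $\mathcal V>0$. As $\mu_0$ is strictly feasible, there is $\beta\ge0$ such that $\mu$ maximizes
$$E[\mu\xi-g(\mu)]+\beta\big(E[\mu\omega h]-\|\mu\omega\|_2/\sqrt\alpha\big),$$
with value $\mathcal V$. Evaluating at $\mu_0$ bounds $\beta$ uniformly in large $d$.

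Put $\gamma=\beta/(\sqrt\alpha\|\mu\omega\|_2)$. Replacing the norm penalty by $\frac\gamma2\|\mu\omega\|_2^2$ preserves the first-order conditions, so $\mu$ is given by (2). If $\beta=0$, then $\mu$ would not depend on $h$ and would be infeasible. Hence $\beta>0$ and the constraint is tight, which gives (3).

The first-order condition for (2) is (4), with equality when $\mu>0$. By (3), $E\langle U,\beta H-\gamma U\rangle=0$. Therefore
$$E\sum_e\mu_eA_e^2=E[\mu\mathcal S]=E\sum_e\mu_eR_e^2=E\sum_e(f_e+f_e^2).$$
Since $\mu\xi-g(\mu)=\sum_e(\mu_eA_e^2-f_e)$, this proves (5). ∎

The functions $\mu$ and $f_e$ are locally Lipschitz. On $\{\mu>0\}$, with $\mathcal D=\sum_e\lambda_e^2(2R_e^3+\gamma A_e^2)$, we have
$$\frac{\partial\mu}{\partial H_e}=\frac{\beta\lambda_eA_e}{\mathcal D},\qquad\frac{\partial\mu}{\partial A_e}=\frac{\lambda_e\big(2A_e(1-\gamma\mu_e)+\beta H_e\big)}{\mathcal D}.\tag{6}$$
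The derivatives vanish almost everywhere on $\{\mu=0\}$. Equality in (4) bounds $R_e$ polynomially, so Gaussian integration by parts applies.

Put $\kappa_e=\gamma\lambda_e^2A_e^21_{\mu>0}/\mathcal D$ and $\kappa=\sum_e\kappa_e<1$. The Jacobian $\nabla_Hw$ is positive semidefinite, of rank at most one, with trace $\kappa$. By (3),
$$\alpha E\kappa=1,\qquad\alpha E\|\nabla_Hw\|_F^2=\alpha E\kappa^2<1.\tag{7}$$

The weights (2) favor a particular direction in the noise, represented by $H$. The next lemma will show that this direction does not produce a competing eigenvalue.

**Lemma 9.** ***No outlier.*** *If $\alpha\mathcal V\ge1$, there is $a>0$ such that*
$$\Psi:=E\sum_eR_e\big[(H_e-aU_e)^2-1\big]\le0 .$$

*Proof.* Put $s=\beta^2/(\beta^2+2\gamma)$. Let $a\beta$ be the positive root of $x^2+2(1-\gamma s)x-\beta^2$. This polynomial is negative at $x=\gamma s$, because $2\gamma s=\beta^2(1-s)$. Hence $a\beta>\gamma s$.

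Let $\zeta_e=H_e-aA_e$. Using $R_e\mu_e=f_e$, $f_e\mu_e=f_e-\mu_e$ and (5), we obtain
$$\Psi=E\sum_ef_e(\zeta_e^2-1-a^2)-a^2\mathcal V=E\sum_e\zeta_e\,\partial_ef_e-a^2\mathcal V,$$
where $\partial_e=\partial_{H_e}-a\partial_{A_e}$ and the last step is integration by parts. By (6) and the choice of $a$, on $\{\mu>0\}$,
$$\partial_ef_e=\frac{\lambda_e^2R_e^2}{\mathcal D}\big[-a\beta\zeta_e+2a\gamma A_e(\mu_e-s)\big].$$
Complete the square in $\zeta_e$ and use $R_e(\mu_e-s)=(1-s)f_e-s$. Since $f_e\ge0$, this gives
$$\zeta_e\partial_ef_e\le\frac{a\gamma}\beta\kappa_e\big((1-s)f_e-s\big)^2\le\frac{a\gamma}\beta\kappa_e\big((1-s)^2f_e^2+s^2\big).$$
From $\mathcal D\ge2\lambda_e^2R_e^3$ and $R_e\ge1$ we get $\kappa_ef_e^2\le\gamma U_e^2/2$. Thus $\gamma E\sum_e\kappa_ef_e^2\le\beta^2/(2\alpha)$ by (3). Combining this with (7) and $\mathcal V\ge1/\alpha$,
$$\Psi\le\frac a{\alpha\beta}\Big[\frac{(1-s)^2\beta^2}2+\gamma s^2-a\beta\Big]=\frac a{\alpha\beta}(\gamma s-a\beta)<0.\qquad∎$$

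### 4.2 Gaussian features

Let $A,H_1,H_2,\dots$ be independent standard Gaussian $d\times r$ matrices. Consider square-integrable $d\times r$ functions of them that commute with simultaneous right multiplication by orthogonal $r\times r$ matrices. Give these functions the inner product $\langle u,v\rangle_*=\alpha E\operatorname{tr}u^\top v$.

A bold letter denotes the $pd\times r$ matrix obtained by evaluating a function on $p$ independent copies of $(A,H_1,\dots)$ and stacking the results. The symmetry makes $E[u^\top v]$ a multiple of $I_r$. By the law of large numbers,
$$\mathbf u^\top\mathbf v/m\to\langle u,v\rangle_*I_r .\tag{8}$$

**Lemma 10.** ***Coupling.*** *Let $q_1,\dots,q_T$ be such functions, pairwise orthogonal and each of norm 0 or 1, with $q_t$ depending only on $A,H_1,\dots,H_{t-1}$. Let $\mathbf A\in\mathbb R^{pd\times r}$ and $G\in\mathbb R^{pd\times n}$ be independent standard Gaussian matrices, with $n/m\to1$. On an extended probability space there are a random orthogonal matrix $O$ and standard Gaussian matrices $\mathbf H_1,\dots,\mathbf H_T,G'$, independent of each other and of $\mathbf A$, such that*
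$$GO=[\mathbf H_1-\mathbf q_1,\dots,\mathbf H_T-\mathbf q_T,\ PG']+o_P(\sqrt m)$$
*in operator norm. Here $P$ projects onto the orthogonal complement of the columns of the $\mathbf q_t$.*

*Proof.* Suppose that after $t-1$ steps the last block is $P_{t-1}G_{t-1}$, with $G_{t-1}$ standard Gaussian and independent of the past. If $q_t=0$, split off its first $r$ columns as $\mathbf H_t$.

Otherwise let $\bar Q$ be the polar factor of $P_{t-1}\mathbf q_t$. By (8), $\sqrt m\,\bar Q=\mathbf q_t+o_P(\sqrt m)$. Put $B=\bar Q^\top G_{t-1}$ and $\tilde G=(I-\bar Q\bar Q^\top)G_{t-1}+\bar QB'$, where $B'$ is a fresh copy of $B$. Then $\tilde G$ is standard Gaussian and independent of $B$ and the past.

Choose an orthogonal $O_t$, as a function of $B$, with $BO_t=[-(BB^\top)^{1/2},0]$. Write $\tilde GO_t=[\mathbf H_t,G_t]$ and $P_t=P_{t-1}-\bar Q\bar Q^\top$. Then
$$P_{t-1}G_{t-1}O_t=[P_t\mathbf H_t-\bar Q(BB^\top)^{1/2},\ P_tG_t].$$
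In both cases $P_t\mathbf H_t=\mathbf H_t+O_P(1)$. Since $BB^\top/m\to I_r$, the induction is complete. ∎

We choose the $q_t$ by an iteration. Let $w_1$ be the multiple of $A$ with norm one. Given $w_t$, let $q_t$ be its normalized component orthogonal to $q_1,\dots,q_{t-1}$, or zero if that component vanishes. Define
$$Y_t=\sum_{t'\le t}\langle w_t,q_{t'}\rangle_*H_{t'},\qquad w_{t+1}=w(A,Y_t).$$
By induction and (3), each $w_t$ has norm one, and each $Y_t$ is standard Gaussian and independent of $A$.

Corresponding entries of $Y_t$ and $Y_{t+1}$ have correlation $\rho_t=\langle w_t,w_{t+1}\rangle_*$. Expand $w$ in Hermite polynomials of $H$ and use $1-\rho^i\le i(1-\rho)$. This gives $1-\rho_{t+1}\le(1-\rho_t)\,\alpha E\kappa^2$. By (7), $\delta_T:=\|w_{T+1}-w_T\|_*\to0$.

Fix a large $T$ and put $c_t=\langle w_T,q_t\rangle_*$. Then $\sum_tc_t^2=1$ and
$$Y:=Y_T=\sum_tc_tH_t,\qquad\tilde w:=w_T=\sum_tc_tq_t .$$
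From now on $\mu,U,w,f,R,\mathcal S$ are evaluated at $(A,Y)$, so $\|w-\tilde w\|_*=\delta_T$. Constants in $O(\delta_T)$ do not depend on $T$.

Set $\theta=\alpha E\sum_e\mu_eA_e^2$ and $\theta'=1+\alpha E\sum_ef_e$. By (5), $\theta-\theta'=\alpha\mathcal V-1$. Define
$$\Gamma(X)=\min_{\boldsymbol\mu\in[0,1]^p}\Big\{\|M_{\boldsymbol\mu}V-\theta V\|_F+\big(\lambda_{\max}(M_{\boldsymbol\mu}-\theta VV^\top)-\theta'\big)_+\Big\}.\tag{9}$$
For $I\subset\{1,\dots,m\}$, let $X^I$ be $X$ with the columns outside $I$ replaced by independent standard Gaussian columns.

**Lemma 11.** ***Above the threshold.*** *If $\alpha\mathcal V>1$, then $\Gamma(X^I)\to0$ in probability, uniformly over deterministic $I$ with $|I|\le m^{3/4}$.*

*Proof.* Take any sequence of such sets. The rows of $V$ in $I$ have total squared norm at most $m^{-1/20}$. Setting them to zero and reorthonormalizing changes $\Gamma$ by $o_P(1)$. After rotating the Gaussian columns, we may write $X^I=[\mathbf A,G,\Xi]$. The target is now the first $r$ coordinates, and $\Xi$ consists of the original columns in $I$.

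Apply Lemma 10 independently of $\Xi$. Give kernel $k$ the weight $\mu(A,Y)$ computed from its own block. Then $D\mathbf A=\mathbf U$ and $\mathbf A^\top D\mathbf A/m\to\theta I_r$.

*The off-diagonal block.* Since $H_t-c_tY$ is independent of $(A,Y)$, equation (3) gives $\langle H_t,w\rangle_*=c_t$. Thus $\langle H_t-q_t,w\rangle_*=\langle q_t,\tilde w-w\rangle_*$, and the squares of these numbers sum to at most $\delta_T^2$. Also $P\tilde{\mathbf w}=0$. Hence $\|G^\top\mathbf U\|/m=O(\delta_T)+o_P(1)$. Finally, $E\|\Xi^\top\mathbf U\|_F^2=O(m|I|)=o(m^2)$.

*The remaining block.* We bound $\|D^{1/2}[GO,\Xi]\|^2/m$. For independent standard Gaussian $G',\eta,\eta'$ and any compact set of triples $(u,x',b)$,
$$P\big(\max[u^\top G'x'+b]>z\big)\le2P\big(\max[\|x'\|\eta^\top u+\|u\|\eta'^\top x'+b]>z\big).$$
This follows from Slepian's lemma after adding $\|u\|\|x'\|$ times an independent standard normal variable to the first process.

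Apply this inequality conditionally on everything except $G'$, with $u=PD^{1/2}u'$ and $\|u'\|\le1$. We have $P\eta=\eta+O_P(1)$ and $\|\eta'\|^2/m\to1$. It therefore suffices to bound $v^\top Dv/m$ uniformly over
$$v=\sum_t(\mathbf H_t-\mathbf q_t)x_t+\|x'\|\eta+\pi+\Xi x_0,$$
where $(x_1,\dots,x_T,x',x_0)$ is a unit vector, $P\pi=\pi$, and $\|\pi\|\le\sqrt m\|x'\|$.

Put $\bar x=\sum_tc_tx_t$ and $x_t^\perp=x_t-c_t\bar x$. With $a$ from Lemma 9, let $a'=a\beta/\gamma$ and
$$y=(\mathbf Y-a\mathbf U)\bar x+\sum_t\mathbf H_tx_t^\perp+\|x'\|\eta+\Xi x_0 .$$
For $0\le z<1$ and real $v_i,y_i$, we have $zv_i^2\le\frac z{1-z}y_i^2+(v_i-y_i)^2$. So for fixed $\epsilon\in(0,1)$,
$$(1-\epsilon)v^\top Dv\le y^\top Fy+\|v-y\|^2,$$
where $F$ is diagonal with entries $\min(f,1/\epsilon)$, and $f$ is the value of $f_e$ in the corresponding row.

Up to an error of norm $O(\delta_T\sqrt m)$,
$$v-y=(a'-1)\tilde{\mathbf w}\bar x-\sum_t\mathbf q_tx_t^\perp+\pi .$$
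These three terms are asymptotically orthogonal by (8). Therefore
$$\|v-y\|^2/m\le(a'-1)^2\|\bar x\|^2+1-\|\bar x\|^2+O(\delta_T)+o_P(1).$$

The last three terms of $y$ have the form $\mathcal H\tilde x$, with $\|\tilde x\|^2=1-\|\bar x\|^2$. The matrix $\mathcal H$ has $o(m)$ columns and is independent of $(\mathbf A,\mathbf Y)$. Its $d\times1$ blocks are independent, centered, isotropic and subgaussian. Bernstein's inequality and a net of size $e^{o(m)}$ give $\|\mathcal H^\top F\mathcal H-(\operatorname{tr}F)I\|=o_P(m)$. A second-moment bound gives $\|\mathcal H^\top F(\mathbf Y-a\mathbf U)\|=o_P(m)$. Hence
$$y^\top Fy/m\le\|\bar x\|^2\,\alpha E\sum_ef_e(Y_e-aU_e)^2+(1-\|\bar x\|^2)(\theta'-1)+o_P(1).$$
By (3),
$$\alpha E\sum_ef_e(Y_e-aU_e)^2=\alpha\Psi+\theta'-(a'-1)^2 .$$
Adding the two estimates and using $\Psi\le0$ yields
$$(1-\epsilon)v^\top Dv/m\le\theta'+O(\delta_T)+o_P(1).$$
Letting $\epsilon\to0$ and $T\to\infty$ after $m\to\infty$ completes the proof. ∎

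For $b\ge0$, $Z\in\mathbb R^{m\times r}$ and a matrix $N$ with $m$ rows, define
$$\mathcal E_b(X;Z,N)=\frac1m\sum_k\big(\operatorname{tr}V^\top\mathbf K_kZ-\operatorname{tr}N^\top\mathbf K_kN+b\big)_+ ,$$
where $\mathbf K_k=X_k^\top\operatorname{diag}(\lambda_1,\dots,\lambda_d)X_k$.

**Lemma 12.** ***Below the threshold.*** *Suppose $\alpha\mathcal V<1$. There is*
$$\epsilon\ge\frac{1-\sqrt{\alpha\mathcal V}}{(\alpha\sum_e\lambda_e^2)^{1/2}}$$
*with the following property. For every $\delta>0$ there is $L$ such that w.h.p. some $Z\in\mathbb R^{m\times r}$ and $N\in\mathbb R^{m\times Lr}$ satisfy $\mathcal E_{2\epsilon}(X^\emptyset;V+Z,N)\le\delta$. Their columns are orthogonal to $V$ and $\mathbf 1$, their rows have norm at most $m^{-3/8}$, and $\|Z\|_F^2=\beta^2r$, $\|N\|_F^2=r$.*

*Proof.* Let $\mathbf A=X^\emptyset V$, and let $G$ be the restriction of $X^\emptyset$ to the orthogonal complement of $V$ and $\mathbf 1$. Put $B_e=f_e+\epsilon\lambda_e$, with $\epsilon>0$ chosen so that $\alpha E\sum_eB_e^2=1$. The lower bound on $\epsilon$ follows from (5) and the triangle inequality.

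Extend the sequence $q_1,\dots,q_T$ by $q_{T+1}=0$ and by the entrywise products
$$q_t=-B\odot H_{t-1},\qquad T+2\le t\le T+1+L^2 .$$
Each new nonzero function has norm one. It is orthogonal to its predecessors because it is linear in $H_{t-1}$. Apply Lemma 10, and let $E_t$ be the $t$-th block of $r$ columns of $O$.

Take $Z=\beta\sum_{t\le T}c_tE_t$. Then $GZ=\beta\mathbf Y-\gamma\mathbf U$ up to an error of norm $O(\delta_T\sqrt m)+o_P(\sqrt m)$. So $\operatorname{tr}V^\top\mathbf K_k(V+Z)$ equals the $k$-th copy of $\mathcal S$, up to a mean absolute error over $k$ of $O(\delta_T)+o_P(1)$.

Divide the last $L^2$ indices into $L$ consecutive windows of length $L$. Let $N_l=L^{-1/2}\sum E_t$, summed over window $l$, and put $N=L^{-1/2}[N_1,\dots,N_L]$. Up to the coupling error, a block of $GN_l$ is
$$L^{-1/2}\sum_t(H_t+B\odot H_{t-1})=(1+B)\odot\bar H_l+O_{L^2}(L^{-1/2}).$$
The $\bar H_l$ are standard Gaussian, independent of each other and of $(A,Y)$. Thus $\operatorname{tr}N^\top\mathbf K_kN$ equals the $k$-th copy of $\sum_e\lambda_e(R_e+\epsilon\lambda_e)^2$, up to a mean absolute error $O(L^{-1/2})+o_P(1)$. By (4), that sum is at least $\mathcal S+2\epsilon$. Taking $T$ and $L$ large gives the bound on $\mathcal E_{2\epsilon}$.

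Finally, multiply $G$ on the right by an independent Haar rotation. This preserves its law and makes the direction of each column of $Z$ and $N$ uniform in the orthogonal complement. The row bound then holds w.h.p. ∎

### 4.3 General kernels

**Lemma 13.** ***Invariance.*** *Fix $b$, $C$ and the number of columns of $N$. For each $I$ in a collection of subsets of size at most $m^{3/4}$, let $\mathcal T_I$ be a nonempty deterministic set of matrices $\Theta=[Z,N]$. Assume that $\|\Theta\|_F\le C$ and that the rows outside $I$ have norm at most $Cm^{-3/8}$. For a deterministic $C$-Lipschitz function $\mathcal B$, put*
$$\mathcal M_I(X)=\inf_{\Theta\in\mathcal T_I}\{\mathcal E_b(X;\Theta)+\mathcal B(\Theta)\}.$$
*For every $\delta>0$ there are deterministic numbers $\bar{\mathcal M}_I$ such that*
$$P\big(\max_I|\mathcal M_I(X)-\bar{\mathcal M}_I|>\delta\big)\to0,\qquad\max_IP\big(|\mathcal M_I(X^I)-\bar{\mathcal M}_I|>\delta\big)\to0 .$$

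*Proof.* For a sufficiently large constant $C'$, the event
$$\|X\|\le C'\sqrt m,\qquad\sum_k\|X_kV\|_F^4\le C'm$$
holds w.h.p. The same is true for $X^I$, uniformly in $I$.

Each summand of $\mathcal E_b$ is a fixed continuous function of $X_k[V,\Theta]$, lying between $0$ and $\|X_kV\|_F\|X_kZ\|_F+b$. On the event above, at most $O(m/\varrho^2)$ indices have $\|X_k[V,\Theta]\|_F>\varrho$. By Hölder's inequality they contribute $O(\varrho^{-1/2})$ to $\mathcal E_b$, uniformly in $\Theta$. We can therefore replace the summand by a smooth compactly supported function $\chi$, with arbitrarily small uniform error in $\mathcal E_b$.

Next replace $\mathcal T_I$ by a fine net $\mathcal N_I\subset\mathcal T_I$ of size $e^{O(m)}$, and the minimum by
$$\tilde{\mathcal M}_I(X)=-\frac1{\vartheta m}\log\sum_{\Theta\in\mathcal N_I}\exp\Big(-\vartheta\Big[\sum_k\chi(X_k[V,\Theta])+m\mathcal B(\Theta)\Big]\Big).$$
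For a large constant $\vartheta$, we have $|\tilde{\mathcal M}_I-\mathcal M_I|\le\delta/2$ on the event above, for all $I$.

For $i\notin I$, row $i$ of $[V,\Theta]$ has norm $O(m^{-3/8})$. So the third derivatives of $\tilde{\mathcal M}_I$ in column $i$ of $X_k$ are $O(m^{-1-9/8})$. That column has the same first two moments as a standard Gaussian vector, and bounded third moments. Replacing the at most $pm$ such columns one at a time, Taylor's formula gives
$$|E\tilde{\mathcal M}_I(X)-E\tilde{\mathcal M}_I(X^I)|=O(m^{-1/8}).$$
Changing one block $X_k$ changes $\tilde{\mathcal M}_I$ by $O(1/m)$. By McDiarmid's inequality, a fixed deviation from the mean has probability at most $2e^{-cm}$. There are $e^{o(m)}$ sets $I$, so we can take $\bar{\mathcal M}_I=E\tilde{\mathcal M}_I(X)$. ∎

### 4.4 Proof of Theorem 6

*Part (a).* By Lemma 5, $\theta-\theta'=\alpha\mathcal V_d(\alpha)-1\ge c$ for all large $d$. Fix such a $d$. For the truncated kernels, the minimax theorem gives
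$$-\Gamma(X)=\min_{Z,Q}\Big\{\frac1m\sum_k\big(\operatorname{tr}V^\top\mathbf K_kZ-\operatorname{tr}\mathbf K_kQ\big)_++\operatorname{tr}\big[Q(\theta VV^\top+\theta'I_m)\big]-\theta\operatorname{tr}Z^\top V\Big\},$$
where $\|Z\|_F\le1$, $Q\succeq0$ and $\operatorname{tr}Q\le1$.

Write the spectral decomposition $Q=\sum_i\varrho_iu_iu_i^\top$. Let $N$ have $L$ independent columns $L^{-1/2}\sum_i\pm\sqrt{\varrho_i}\,u_i$, with random signs. Then
$$\|N\|_F\le1,\qquad ENN^\top=Q,\qquad\operatorname{Var}(\operatorname{tr}N^\top\mathbf K_kN)\le\frac2L(\operatorname{tr}\mathbf K_kQ)^2 .$$
So restricting $Q$ to the form $NN^\top$ raises the minimum by at most $\sqrt{2/L}\,\|X\|^2/m$.

Every such $[Z,N]$ has rows of norm $O(m^{-3/8})$ outside its $\lfloor m^{3/4}\rfloor$ largest rows. Let $\mathcal T_I$ consist of the pairs that satisfy this bound outside $I$. Take $b=0$, and let $\mathcal B$ be the last two terms in the formula for $-\Gamma$. Then w.h.p.
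$$-\Gamma(X)\ge\min_I\mathcal M_I(X)-O(L^{-1/2}),\qquad\mathcal M_I(X^I)\ge-\Gamma(X^I).$$
Lemmas 11 and 13, followed by $L\to\infty$, give $\Gamma(X)\to0$ in probability.

Now restore the full kernel and apply $J$. By Lemma 2 and $JV=V$, the objective of (9), with $\bar M_{\boldsymbol\mu}$ in place of $M_{\boldsymbol\mu}$, has minimum $O(\tau_d)+o_P(1)$. At a minimizer, $\bar M_{\boldsymbol\mu}$ is within $O(\tau_d)+o_P(1)$ of a matrix that equals $\theta$ times the identity on the span of $V$ and has all other eigenvalues at most $\theta'$. The Davis–Kahan theorem gives $\Delta(V)=O(\tau_d)+o_P(1)$, with constants independent of $d$. Weyl's inequality gives $\ell_r-\ell_{r+1}\ge c/2$, and $\ell_1\le C$ by Lemma 2. Letting $d\to\infty$ slowly proves (a).

*Part (b).* Adding kernels can only decrease $\Delta(V)$. By Lemma 5 we may therefore assume that $\alpha>2$ and $0<\alpha\mathcal V(\alpha)<1$.

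Apply Lemma 13 with $I=\emptyset$ and $\mathcal B=0$ to the pairs $[V+Z,N]$ described in Lemma 12. For every large $d$ and every $\delta>0$, w.h.p. one of these pairs has $\mathcal E_{2\epsilon}(X;V+Z,N)\le\delta$. Here $\epsilon\ge c$ and $\beta\le C$, uniformly in $d$. All columns involved are orthogonal to $\mathbf 1$. By Lemma 2, every $\boldsymbol\mu\in[0,1]^p$ then satisfies
$$\operatorname{tr}V^\top\bar M_{\boldsymbol\mu}(V+Z)-\operatorname{tr}N^\top\bar M_{\boldsymbol\mu}N\le\delta+C\tau_d-\frac{2\epsilon}m\sum_k\mu_k .$$

Suppose that $\max_k\mu_k=1$ and that a top eigenspace of $\bar M_{\boldsymbol\mu}$ is at distance $s\le1/2$ from the target. Some rotation within $2s$ of the identity carries the span of $V$ onto that eigenspace. It carries $Z$ and $N$ into the orthogonal complement. After this rotation, the left side above is at least $r\ell_r-r\ell_{r+1}\ge0$. Before it, the left side is therefore at least $-Cs$. Hence
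$$\frac{2\epsilon}m\sum_k\mu_k\le\delta+C(\tau_d+s).$$

It remains to bound the average weight from below. By Hoeffding's inequality for $\psi_1$ and $\psi_1^2$, w.h.p. $\|J\mathbf K_kJ\|\ge m/2$ for all $k$. Thus $\ell_1\ge1/2$. The top eigenvector has squared projection at least $3/4$ on the target, so
$$\frac38\le\operatorname{tr}V^\top\bar M_{\boldsymbol\mu}V\le\Big(\frac1m\sum_k\mu_k\Big)^{1/2}\Big(\frac1m\sum_k(\operatorname{tr}V^\top\mathbf K_kV)^2\Big)^{1/2}.$$
The last factor is at most $C$ w.h.p., by the moment bound in Lemma 2 and Chebyshev's inequality. We conclude that
$$\frac1m\sum_k\mu_k\ge c\max_k\mu_k .\tag{10}$$
None of these constants depends on $d$ or $\delta$. Taking $d$ large and $\delta$ small forces $s\ge c$, which proves (b). ∎

## 5 Conclusion

We have found the exact leading constant in the number of independent noise kernels that supervised KPCA needs to reproduce a prescribed embedding of its training sample. The result covers every bounded kernel and every fixed embedding dimension. For kernels of large effective rank, the answer is about six kernels per point and per dimension. Past the threshold, neither a constraint on the top eigenvalues nor a large eigengap prevents overfitting.

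The theorem concerns each target separately and does not cover $\alpha=\alpha^*$. Natural next steps are base kernels that share the same features, dimensions $r$ that grow with $m$, and KPCA computed on a separate unlabeled sample.
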